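# The split variational inequality and fixed point problem under weakly continuous nonmonotone transformations: strong convergence and a solvability criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We seek a solution of a generalized variational inequality whose image under a transformation $\Psi$ is a fixed point of a pseudocontractive operator. Yao, Liou and Yao obtained strong convergence when $\Psi$ is weakly continuous, strongly monotone and onto. We show that weak continuity alone suffices: for an inverse strongly $\Psi$-monotone operator and a continuous pseudocontraction, a projection algorithm with backtracking converges strongly to a solution whenever one exists. Its subproblems may be nonconvex. For surjections onto a closed convex subset of a separable Hilbert space, we also characterize those $\Psi$ for which some deterministic method, based on evaluations of the two operators, solves every solvable instance with strong convergence of the iterates and their images. The criterion fails for a strictly monotone, firmly nonexpansive bijection.

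**Keywords:** Split problem, generalized variational inequality, pseudocontractive operator, nonmonotone transformation, strong convergence.

**2020 MSC:** 47J25, 47J20, 47J06, 65K15.

## 1. Introduction

Throughout, $H$ and $H_0$ are real Hilbert spaces, $C\subset H$ is nonempty, closed and convex, $X\subset H_0$ is nonempty, and $\Psi:X\to C$ is a given transformation. The split feasibility problem, which goes back to Censor and Elfving [4], asks for a point of $X$ whose image lies in a prescribed closed convex set. For nonlinear $\Psi$ its solution set is generally nonconvex, and descent methods such as [17] aim at stationary points of a proximity function.

Let $B:X\to H$ and $T:C\to C$. We write $\operatorname{GVI}(B,\Psi,X)$ for the set of $x\in X$ satisfying
$$\langle Bx,\Psi(v)-\Psi(x)\rangle\ge0,\qquad\forall v\in X.$$
The split variational inequality and fixed point problem is to find a point of
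$$S=\operatorname{GVI}(B,\Psi,X)\cap\Psi^{-1}(\operatorname{Fix}(T)).\tag{1.1}$$

Liou et al. [11] treated nonexpansive $T$. Yao, Liou and Yao [18, Theorem 3.3] allowed $T$ to be a Lipschitz pseudocontraction. They assumed that $X=C$, $S\neq\emptyset$, $B$ is inverse strongly $\Psi$-monotone, and $\Psi$ is weakly continuous, $\delta$-strongly monotone and onto. For an $L$-Lipschitz map $\phi$ with $\sigma L<\delta$, and suitable parameters, their iteration converges strongly to the point $x^\dagger\in S$ satisfying
$$\langle\sigma\phi(x^\dagger)-\Psi(x^\dagger),\Psi(x)-\Psi(x^\dagger)\rangle\le0,\qquad\forall x\in S.\tag{1.2}$$
See [19] for a later variant, and [10] for recent work on the related notion of monotone pairs of operators.

Under these assumptions $\Psi^{-1}$ is Lipschitz, so the substitution $y=\Psi(x)$ reduces the problem to the case $\Psi=I$. To our knowledge, the existing strong convergence theorems for (1.1) rely on such a stable inverse. Without it, $S$ can be disconnected, and convergence of $\Psi(x_n)$ need not imply convergence of $x_n$. We prove the following results, in which $S\ne\emptyset$ and $T$ is continuous and quasi-pseudocontractive.

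1. **Monotonicity, injectivity and surjectivity of $\Psi$ can all be removed.** If $X$ is closed and convex, $\Psi$ is weakly continuous and $B$ is inverse strongly $\Psi$-monotone, then our iterates converge strongly to a point of $S$ (Corollary 3.5). More generally, it suffices that $\Psi$ has a *lift* in the sense of Definition 2.3 (Theorem 3.4).
2. **This condition is exact.** For separable $H$ and onto $\Psi$, a deterministic evaluation method for which $x_n$ and $\Psi(x_n)$ always converge strongly to a solution and its image exists if and only if $\Psi$ has a lift off a countable set (Theorem 3.8).
3. **Weak continuity can be removed instead.** If $\Psi$ is strongly monotone and onto, and $B,\phi,\sigma$ are as in [18], we recover the limit (1.2) with no continuity of $\Psi$ (Theorem 3.7). Strict monotonicity is not enough for any deterministic method (Example 3.9).

Our algorithms differ from that of [18], and we claim no convergence rate. They accumulate linear constraints on $\Psi(x)$, and the subproblems in item 1 are generally nonconvex. Proposition 3.10 shows that these subproblems cannot be replaced by evaluations of $\Psi$ and $\Psi^{-1}$. The selection (1.2) is asserted only in Theorem 3.7.

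Several ingredients are known. Shrinking projections are due to Takahashi, Takeuchi and Kubota [15], and Bauschke, Chen and Wang [2] used them without demiclosedness. The viscosity form is due to Kimura and Nakajo [8], and the line search follows Solodov and Svaiter [14]. Weak closedness of the graph is the usual hypothesis in nonlinear Tikhonov regularization [5], where it yields convergent subsequences. Our backtracking, which makes the whole sequence converge, is in the spirit of the low basis theorem [7].

Theorem 3.8 is related to Vinokurov's description of regularizable maps by the first Baire class (see [1, Chapter 1]), to the selectors of Jayne and Rogers [6], and to Neumann's analysis of nonexpansive fixed point problems [13]. Its proof adapts the locking sequences of Blum and Blum [3]. Proposition 3.10 uses the resisting oracle technique [12].

## 2. Preliminaries

Weak continuity always means sequential weak-to-weak continuity. Products of Hilbert spaces carry the Hilbert norm. The metric projection satisfies
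$$\langle u-\operatorname{proj}_C u,\,v-\operatorname{proj}_Cu\rangle\le0,\qquad\forall u\in H,\ v\in C.\tag{2.1}$$
For $Y\subset H$ and $F:Y\to H$, put $\operatorname{VI}(F,Y)=\{y\in Y:\langle Fy,v-y\rangle\ge0\ \forall v\in Y\}$.

**Definition 2.1.** We call $T:C\to C$ *pseudocontractive* if $I-T$ is monotone. We call it *quasi-pseudocontractive* if $\langle u-Tu,u-p\rangle\ge0$ for all $u\in C$ and $p\in\operatorname{Fix}(T)$. The first property implies the second.

**Definition 2.2.** For $\alpha>0$, we call $B$ *$\alpha$-inverse strongly $\Psi$-monotone* if
$$\langle Bx-Bv,\Psi(x)-\Psi(v)\rangle\ge\alpha\|Bx-Bv\|^2,\qquad\forall x,v\in X.$$
We call $A:C\to H$ *pseudomonotone* if $\langle Av,u-v\rangle\ge0$ implies $\langle Au,u-v\rangle\ge0$ for all $u,v\in C$.

**Definition 2.3.** A *lift* of $\Psi$ consists of a real Hilbert space $Z$, a weakly sequentially closed set $\Gamma\subset Z\times H$ whose projection to $H$ equals $\Psi(X)$, and a norm-continuous map $\pi:\Gamma\to X$ such that
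$$\Psi(\pi(z,y))=y.$$
For a *lift off a set $E$*, the conditions on $\Gamma$ are the same, but $\pi$ has domain $\Gamma^E=\{(z,y)\in\Gamma:y\notin E\}$.

If the graph of $\Psi$ is weakly sequentially closed, it is a lift with $\pi(x,y)=x$. If $\Psi$ has a continuous right inverse $g:C\to X$, then $\{0\}\times C$ is a lift with $\pi(0,y)=g(y)$.

**Lemma 2.4** ([9, 16]). *A $\theta$-Lipschitz map from a nonempty subset of $C$ into $C$ extends to a $\theta$-Lipschitz map $C\to C$.*

This is the Kirszbraun–Valentine theorem, followed by composition with $\operatorname{proj}_C$.

**Lemma 2.5.** *Let $\Gamma_0\supset\Gamma_1\supset\cdots$ be weakly sequentially closed subsets of a Hilbert space, with intersection $\Gamma_\infty\ne\emptyset$. Suppose that $n_i\to\infty$, $w_i\in\Gamma_{n_i}$ and $\|w_i-p\|-\operatorname{dist}(p,\Gamma_{n_i})\to0$. Then a subsequence of $\{w_i\}$ converges strongly to a point of $\Gamma_\infty$ nearest to $p$.*

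*Proof.* We have $\limsup\|w_i-p\|\le\operatorname{dist}(p,\Gamma_\infty)$. Hence a subsequence converges weakly to some $w$, which belongs to every $\Gamma_n$. Along it, $\limsup\|w_i-p\|\le\operatorname{dist}(p,\Gamma_\infty)\le\|w-p\|$. Together with weak convergence, this gives both assertions. $\square$

**Lemma 2.6.** *Let $F:C\to H$ be continuous, with $\langle Fu,u-v\rangle\ge0$ for all $u\in C$ and $v\in\operatorname{VI}(F,C)$. For $y\in C$ put $\rho(y)=y-\operatorname{proj}_C(y-Fy)$. There is a largest $t=t(y)\in\{1,\frac12,\frac14,\dots\}$ such that*
$$\langle F(y-t\rho(y)),\rho(y)\rangle\ge\tfrac12\|\rho(y)\|^2.\tag{2.2}$$
*Set $u(y)=y-t(y)\rho(y)$ and $M_F(y)=\{v\in H:\langle Fu(y),v-u(y)\rangle\le0\}$. Then:*

(i) *$\operatorname{VI}(F,C)\subset M_F(y)$;*

(ii) *if $y_n\to y$ in $C$ and $y\in M_F(y_n)$ for all $n$, then $y\in\operatorname{VI}(F,C)$.*

*Proof.* By (2.1), $\langle Fy,\rho(y)\rangle\ge\|\rho(y)\|^2$, and $\rho(y)=0$ exactly on $\operatorname{VI}(F,C)$. If $\rho(y)=0$, then $t(y)=1$. Otherwise (2.2) holds strictly for all small $t>0$. Thus $t(y)$ exists. Since $u(y)\in C$, the hypothesis on $F$ gives (i).

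For (ii), suppose that $\rho(y)\ne0$. Choose $t_0=2^{-j}$ for which (2.2) is strict. By continuity, $t(y_n)\ge t_0$ for large $n$, so $t(y_n)$ has a constant value $t>0$ along a subsequence. Put $u=y-t\rho(y)$. In the limit, (2.2) gives $\langle Fu,\rho(y)\rangle>0$, while $y\in M_F(y_n)$ gives $t\langle Fu,\rho(y)\rangle\le0$. This is a contradiction. $\square$

## 3. Main results

**Problem 3.1.** Let $T:C\to C$ be continuous and quasi-pseudocontractive, and assume one of the following:

- (B1) $B$ is $\alpha$-inverse strongly $\Psi$-monotone;
- (B2) $\Psi(X)=C$ and $B=A\circ\Psi$, where $A:C\to H$ is continuous and pseudomonotone.

Find a point of the set $S$ in (1.1).

Put $Y=\Psi(X)$. Under (B1), $\|Bx-Bv\|\le\alpha^{-1}\|\Psi(x)-\Psi(v)\|$. Hence again $B=A\circ\Psi$, now with $A:Y\to H$ being $\alpha$-inverse strongly monotone. In particular, (B1) implies (B2) when $\Psi$ is onto. In both cases $Ay$ is obtained by evaluating $B$ at any preimage of $y$, and
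$$S=\Psi^{-1}(K),\qquad K:=\operatorname{VI}(A,Y)\cap\operatorname{Fix}(T).$$

Lemma 2.6 applies to $I-T$, because $\operatorname{VI}(I-T,C)=\operatorname{Fix}(T)$. Under (B2) it also applies to $A$. If only (B1) holds, let $Q$ be the closed convex hull of $Y$ and define instead
$$Ry=\operatorname{proj}_Q(y-\alpha Ay),\qquad M_A(y)=\{v\in H:\|Ry-v\|\le\|y-v\|\}.$$
For $y\in Y$ set
$$M(y)=M_A(y)\cap M_{I-T}(y).$$
This set is given by two linear inequalities, which are found with finitely many evaluations of $B$ and $T$.

**Lemma 3.2.** *We have $K\subset M(y)$ for all $y\in Y$. If $y_n\to y$ in $Y$ and $y\in M(y_n)$ for all $n$, then $y\in K$.*

*Proof.* By Lemma 2.6, only the second definition of $M_A$ needs attention. In that case $R:Y\to H$ is nonexpansive, and $\operatorname{Fix}(R)=\operatorname{VI}(A,Y)$ by (2.1). This gives the inclusion. If $y\in M_A(y_n)$ for all $n$, then $\|Ry_n-y\|\le\|y_n-y\|\to0$, so $Ry=y$. $\square$

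Nearest points in nonconvex sets need not be unique, so projecting a fixed anchor guarantees only convergent subsequences. We therefore keep a list of anchors, and discard the last one when the next projection lands too far from it.

**Algorithm 3.3.** Let $(Z,\Gamma,\pi)$ be a lift of $\Psi$. Choose $a\in Z\times H$, tolerances $\varepsilon_n\ge0$ and radii $r_k>0$ for $k\ge1$. Start with $C_0=H$ and the one-term list $(p_0)$, where $p_0=a$.

At step $n\ge0$, let $(p_0,\dots,p_{k_n})$ be the current list and put
$$\Gamma_n=\{(z,y)\in\Gamma:y\in C_n\}.$$
Stop if $\Gamma_n=\emptyset$. Otherwise choose $w_n=(z_n,y_n)\in\Gamma_n$ with
$$\|w_n-p_{k_n}\|\le\operatorname{dist}(p_{k_n},\Gamma_n)+\varepsilon_n.\tag{3.1}$$

- If $k_n=0$ or $\|w_n-p_{k_n}\|\le r_{k_n}$, *accept* the step: append $w_n$ to the list, and set $x_n=\pi(w_n)$ and $C_{n+1}=C_n\cap M(y_n)$.
- Otherwise delete $p_{k_n}$ from the list, and set $x_n=x_{n-1}$ and $C_{n+1}=C_n$.

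Each $\Gamma_n$ is weakly sequentially closed, so (3.1) can be satisfied even when $\varepsilon_n=0$.

**Theorem 3.4.** *In Problem 3.1, suppose that $\Psi$ has a lift, and run Algorithm 3.3 with*

(C1) *$\lim_{n\to\infty}\varepsilon_n=0$;*

(C2) *$\sum_{k\ge1}r_k<\infty$.*

*If $S\ne\emptyset$, the algorithm never stops, and there is $x^\dagger\in S$ such that $x_n\to x^\dagger$ and $\Psi(x_n)\to\Psi(x^\dagger)$ strongly. If $S=\emptyset$, then either the algorithm stops or $\|w_n\|\to\infty$.*

*Proof.* By Lemma 3.2, every $\Gamma_n$ contains $\{(z,y)\in\Gamma:y\in K\}$, which is nonempty when $S\ne\emptyset$. So stopping implies $S=\emptyset$. Suppose that the algorithm does not stop, and put $\Gamma_\infty=\bigcap_n\Gamma_n$.

**Case 1: $\Gamma_\infty=\emptyset$.** Then $S=\emptyset$. A bounded subsequence of $\{w_n\}$ would have a weak sequential cluster point in every $\Gamma_n$. Therefore $\|w_n\|\to\infty$.

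**Case 2: $\Gamma_\infty\ne\emptyset$.** We first prove that $k_n\to\infty$. Suppose that $k=\liminf k_n$ is finite. There is $N$ such that $k_n\ge k$ for $n\ge N$, with equality at steps $N\le n_1<n_2<\cdots$. The entry $p_k$ is unchanged from step $N$ on, and every step $n_i$ is accepted.

Thus $w_{n_i}$ enters the list at position $k+1$. Since $k_{n_{i+1}}=k$, it is deleted at some step $m_i>n_i$. The deletion rule and (3.1) give
$$r_{k+1}<\|w_{m_i}-w_{n_i}\|\le\operatorname{dist}(w_{n_i},\Gamma_{m_i})+\varepsilon_{m_i}\le\operatorname{dist}(w_{n_i},\Gamma_\infty)+\varepsilon_{m_i}.\tag{3.2}$$
By Lemma 2.5 with $p=p_k$, a subsequence of $\{w_{n_i}\}$ converges strongly to a point of $\Gamma_\infty$. Along it, the right side of (3.2) tends to zero. This contradiction shows that $k_n\to\infty$.

In particular, infinitely many steps are accepted. For each $k\ge1$, the entry at position $k$ is eventually a fixed point $\bar p_k$ of the space $Z\times H$. Consecutive entries satisfy $\|p_{j+1}-p_j\|\le r_j$ for $j\ge1$. Hence
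$$\|w_n-\bar p_k\|\le\sum_{j\ge k}r_j$$
for all sufficiently late accepted steps $n$. By (C2), the accepted points form a Cauchy sequence. Its limit $w^\dagger=(z^\dagger,y^\dagger)$ lies in $\Gamma_\infty$.

It follows that $y^\dagger\in Y$ and that $y^\dagger\in M(y_n)$ for every accepted $n$. Lemma 3.2 gives $y^\dagger\in K$, so $x^\dagger=\pi(w^\dagger)\in S$. Along the accepted steps,
$$x_n=\pi(w_n)\to x^\dagger,\qquad\Psi(x_n)=y_n\to\Psi(x^\dagger).$$
The other steps repeat the preceding iterate, so the whole sequences converge. $\square$

**Corollary 3.5.** *Let $X$ be closed and convex and let $\Psi:X\to C$ be weakly continuous. Let $B$ be inverse strongly $\Psi$-monotone, let $T$ be continuous and quasi-pseudocontractive, and let $S\ne\emptyset$. Under (C1) and (C2), Algorithm 3.3 with $\Gamma$ the graph of $\Psi$ converges strongly to a point of $S$.*

*Proof.* The graph is weakly sequentially closed, so it is a lift. $\square$

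In this case, with $p_{k_n}=(u,v)$, step (3.1) approximately minimizes $\|x-u\|^2+\|\Psi(x)-v\|^2$ over $x\in X$, subject to finitely many linear inequalities for $\Psi(x)$. The corollary covers every continuous $\Psi$ in finite dimensions, and every sum of a bounded linear map and a weak-to-norm continuous map. The set $S$ may be disconnected: on $\mathbb R$, the data $\Psi(x)=Bx=x^3-x$ and $T=0$ give $S=\{-1,0,1\}$.

When $\Psi$ has a continuous right inverse, backtracking is unnecessary.

**Algorithm 3.6.** Let $g:C\to X$ satisfy $\Psi\circ g=I$, and let $\phi:X\to H$ and $\sigma>0$. Starting from $y_0\in C_0=C$, set
$$x_n=g(y_n),\qquad C_{n+1}=C_n\cap M(y_n),\qquad y_{n+1}=\operatorname{proj}_{C_{n+1}}(\sigma\phi(x_n)).$$

**Theorem 3.7.** *In Problem 3.1, let $S\ne\emptyset$. Suppose that $g$ is continuous and that $f=\sigma\phi\circ g$ is $\beta$-Lipschitz with $\beta<1$. Then the sequence $\{x_n\}$ of Algorithm 3.6 converges strongly to a point $x^\dagger\in S$ satisfying (1.2). The assumptions on $g$ and $f$ hold if $X=C$, $\Psi$ is $\delta$-strongly monotone and onto, and $\phi$ is $L$-Lipschitz with $\sigma L<\delta$.*

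*Proof.* The closed convex set $C_\infty=\bigcap_nC_n$ contains $K$. Let $y^\dagger$ be the fixed point of the contraction $\operatorname{proj}_{C_\infty}\circ f$. Then
$$\|y_{n+1}-y^\dagger\|\le\beta\|y_n-y^\dagger\|+\|\operatorname{proj}_{C_{n+1}}f(y^\dagger)-\operatorname{proj}_{C_\infty}f(y^\dagger)\|.$$
The last term tends to zero by Lemma 2.5 and uniqueness of the nearest point in $C_\infty$. Thus $y_n\to y^\dagger$, and $y^\dagger\in K$ by Lemma 3.2. Hence $x_n\to x^\dagger=g(y^\dagger)\in S$. Inequality (1.2) follows from (2.1) and $K\subset C_\infty$.

For the last assertion, strong monotonicity gives $\|\Psi(x)-\Psi(v)\|\ge\delta\|x-v\|$. So $g=\Psi^{-1}$ is $\delta^{-1}$-Lipschitz, and we may take $\beta=\sigma L/\delta$. $\square$

We next determine how far the hypothesis on $\Psi$ can be weakened by any algorithm. Fix $X$, $C$ and $\Psi$. A *method* is a deterministic rule which, at step $n\ge0$, uses the previous answers to choose an output $x_n\in X$ and query points $v_n\in X$ and $q_n\in C$. It then receives the exact values $Bv_n$ and $Tq_n$. The rule may depend on $\Psi$ in any way, and need not be continuous or computable.

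A method *solves* $(B,T)$ if $x_n\to x^\dagger$ and $\Psi(x_n)\to\Psi(x^\dagger)$ strongly for some $x^\dagger\in S$. The second requirement is automatic for continuous $\Psi$. After repeating outputs, every deterministic algorithm with finitely many evaluations per step is a method. This includes the algorithm of [18].

**Theorem 3.8.** *Let $H$ be separable and let $\Psi:X\to C$ be any surjection. The following are equivalent.*

(a) *Some method solves every instance of Problem 3.1 with $S\ne\emptyset$.*

(b) *Some method solves $(0,T)$ for every nonexpansive $T:C\to C$ that has a fixed point.*

(c) *There are a countable set $E\subset C$ and a map $g:C\setminus E\to X$ with $\Psi\circ g=I$ such that, for every $\varepsilon>0$, the set $C\setminus E$ is covered by countably many weakly compact sets $W\subset C$ with $\operatorname{diam}g(W\setminus E)\le\varepsilon$.*

(d) *$\Psi$ has a lift off a countable set.*

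*Proof.* The implication (a)⇒(b) is immediate.

**(b)⇒(c).** Fix a method as in (b) and a countable dense set $D\subset C$. Feed the method a finite sequence $s=(t_0,\dots,t_{m-1})$ in $D$ as its answers for $T$, with all answers for $B$ equal to zero. This produces queries $q_0,\dots,q_{m-1}$, a next query $q(s)$ and a next output $x(s)$. Put $o(s)=(x(s),\Psi(x(s)))$.

Call $s$ a *record* if $t_i=t_j$ whenever $q_i=q_j$, and
$$\|t_i-t_j\|<\|q_i-q_j\|\qquad\text{whenever }q_i\ne q_j.\tag{3.3}$$
For a record $s$, let $U_s$ be the set of $y\in C$ such that
$$\|t_i-y\|<\|q_i-y\|,\qquad0\le i<m.\tag{3.4}$$
These are finitely many strict linear inequalities for $y$, so $U_s$ is relatively weakly open in $C$. There are countably many records, and we enumerate them once and for all. Let $E$ be the countable set of their next queries $q(s)$. Write $s'\succ s$ if $s'$ is a record properly extending $s$. Fix $y\in C\setminus E$.

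*Step 1: extending a record.* If $y\in U_s$, there is $\theta\in(0,1)$ such that (3.3) and (3.4) remain strict when their right sides are multiplied by $\theta$. We claim that $s$ has a one-term extension with the same property and the same $\theta$.

If $q(s)$ is an earlier query, repeat its answer. Otherwise, the finite map $q_i\mapsto t_i$, $y\mapsto y$ is $\theta'$-Lipschitz for some $\theta'<\theta$. Since $q(s)\ne y$, Lemma 2.4 gives $t\in C$ with
$$\|t-t_i\|<\theta\|q(s)-q_i\|\quad(i<m),\qquad\|t-y\|<\theta\|q(s)-y\|.$$
A sufficiently close point of $D$ satisfies the same inequalities. This proves the claim.

*Step 2: infinite chains.* Suppose that $s^1\prec s^2\prec\cdots$ and $y\in\bigcap_kU_{s^k}$. The pairs $q_i\mapsto t_i$ of the chain, together with $y\mapsto y$, extend to a nonexpansive $T:C\to C$ by Lemma 2.4. On this $T$ the method receives exactly the recorded answers. Hence $o(s^k)\to(x,\Psi(x))$ for some $x\in X$ with $\Psi(x)\in\operatorname{Fix}(T)$.

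If the chain is built by Step 1 with a fixed $\theta<1$, then $T$ can be taken to be a contraction. In that case $\Psi(x)=y$.

*Step 3: construction of $g$.* Define
$$L(s,\varepsilon)=U_s\setminus\bigcup\{U_{s'}:s'\succ s,\ \|o(s')-o(s)\|>\varepsilon\}.$$
If $y\in U_s$ and $\varepsilon>0$, then $y\in L(s',\varepsilon)$ for some $s'\succ s$. Otherwise, starting with the extension from Step 1, we could build a chain as in Step 2 in which consecutive values of $o$ differ by more than $\varepsilon$. This contradicts their convergence.

Let $s_0(y)$ be the empty record. For $k\ge1$, let $s_k(y)$ be the first record $s\succ s_{k-1}(y)$ in the enumeration with $y\in L(s,2^{-k})$. By Step 2, $o(s_k(y))$ converges to a point $(g(y),\Psi(g(y)))$ with $g(y)\in X$. The definition of $L$ gives
$$\|g(y)-x(s_k(y))\|\le2^{-k}.\tag{3.5}$$
We can also continue $s_k(y)$ by Step 1 with a fixed $\theta<1$. Step 2 and the definition of $L$ then give $\|y-\Psi(x(s_k(y)))\|\le2^{-k}$. Letting $k\to\infty$ yields $\Psi(g(y))=y$.

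*Step 4: the covers.* Let $\mathcal A$ be the algebra of subsets of $C$ generated by the weakly closed ones. Its members are finite unions of differences of weakly closed sets. Since $H$ is separable, its closed balls are weakly compact and weakly metrizable. Therefore every member of $\mathcal A$ is a countable union of weakly compact sets.

Each $L(s,\varepsilon)$ belongs to $\mathcal A$, being a difference of two relatively weakly open sets. A record has finitely many initial segments and finitely many predecessors in the enumeration. So, for $y\notin E$, the condition $s_k(y)=s$ is a finite Boolean combination of conditions $y\in L(s',2^{-i})$. Consequently
$$\{y\in C\setminus E:s_k(y)=s\}=V\setminus E\qquad\text{for some }V\in\mathcal A.$$
By (3.5), $\operatorname{diam}g(V\setminus E)\le2^{1-k}$. For fixed $k$, these countably many sets cover $C\setminus E$. Decomposing each $V$ into weakly compact sets proves (c).

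**(c)⇒(d).** List as $W_1,W_2,\dots$ the nonempty members of the covers for $\varepsilon=1,\frac12,\frac13,\dots$. With an orthonormal basis $\{e_i\}$ of $H$, define
$$|y|_*^2=\sum_i2^{-i}\langle y,e_i\rangle^2,\qquad h_j(y)=\inf_{v\in W_j}|y-v|_*.$$
Weakly convergent sequences converge in the norm $|\cdot|_*$. Hence $h_j$ is weakly continuous, and by weak compactness it vanishes exactly on $W_j$.

Define $\chi:[0,\infty)\to L^2(0,\infty)$ by $\chi(0)=0$ and $\chi(t)=t^{-1/2}\mathbf 1_{(0,t)}$ for $t>0$. For $t>0$ this curve is norm-continuous and has norm one. It is weakly continuous at zero, because $|\langle\chi(t),u\rangle|\le\|u\mathbf 1_{(0,t)}\|$. Let $Z$ be the Hilbert sum of countably many copies of $L^2(0,\infty)$, and set
$$J(y)=\big(2^{-j}\chi(h_j(y))\big)_j,\qquad\Gamma=\{(J(y),y):y\in C\}.$$
The map $J$ is bounded and weakly continuous in each coordinate. It is therefore weakly continuous, and $\Gamma$ is weakly sequentially closed.

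Put $\pi(J(y),y)=g(y)$ for $y\notin E$. Given such $y$ and $\varepsilon>0$, choose $j$ with $y\in W_j$ and $\operatorname{diam}g(W_j\setminus E)\le\varepsilon$. If $y'\in C\setminus E$ and $\|J(y')-J(y)\|<2^{-j}$, then $h_j(y')=0$. Thus $y'\in W_j$ and $\|g(y')-g(y)\|\le\varepsilon$. This shows that $\pi$ is continuous on $\Gamma^E$.

**(d)⇒(a).** Take a lift off a countable set $E\subset C$. Fix any right inverse $g_0$ of $\Psi$, so that $A=B\circ g_0$. Membership of a given point $y$ in $K$ can be decided by testing $Ty=y$ and $y=\operatorname{proj}_C(y-Ay)$.

Generate $w_n$ by Algorithm 3.3 under (C1) and (C2), with a fixed rule for the choices in (3.1). This does not use $\pi$. By the proof of Theorem 3.4, the accepted points converge to some $w^\dagger=(z^\dagger,y^\dagger)\in\Gamma$ with $y^\dagger\in K$.

After each step, test the next point of $E$ for membership in $K$. If a point $e$ passes, output $g_0(e)$ from then on. Until that happens, at each accepted step choose $w_n'\in\Gamma^E$ with
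$$\|w_n'-w_n\|\le\operatorname{dist}(w_n,\Gamma^E)+2^{-n}$$
and output $\pi(w_n')$. At the other steps repeat the last output. If $\Gamma^E=\emptyset$, these provisional outputs are arbitrary.

If $K\cap E\ne\emptyset$, the output is eventually a constant solution. Otherwise $w^\dagger\in\Gamma^E$, so $w_n'\to w^\dagger$. The outputs then converge to $\pi(w^\dagger)\in S$, and their images converge to $y^\dagger=\Psi(\pi(w^\dagger))$. $\square$

The exceptional set cannot be omitted from (c). Consider the bijection of $\mathbb R$ whose inverse is $y\mapsto y+\mathbf 1_{\mathbb Q}(y)$. It satisfies (c) with $E=\mathbb Q$ but, by Baire's theorem, not with $E=\emptyset$.

**Example 3.9.** *There is a strictly monotone, firmly nonexpansive bijection $\Psi$ of a separable Hilbert space $X=C=H$ for which the conditions of Theorem 3.8 fail.*

*Proof.* Let $H$ be the Hilbert sum of countably many copies of $\ell^2$, with elements $y=(\xi,v_1,v_2,\dots)$. Put $b_k=2^{-k}$ and $\Delta=\{p\in\ell^2:p_k\ge0,\ \sum_kp_k\le1\}$. For $\eta\in\ell^2$ define
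$$h(\eta)=\max_{p\in\Delta}\Big\{\langle p,\eta\rangle-\tfrac14\sum_kb_k^2p_k^2\Big\}.$$
By weak compactness and strict concavity there is a unique maximizer $p(\eta)$. The function $h$ is convex and $1$-Lipschitz, and Fenchel duality gives $\partial h(\eta)=\{p(\eta)\}$. So $h$ is Gâteaux differentiable. Set
$$\eta(y)=(\xi_k+b_k^2-\|v_k\|^2)_k,\qquad f(y)=\|y\|^2+h(\eta(y)).$$

The map $\eta:H\to\ell^2$ is Fréchet differentiable and $h$ is Lipschitz, so $f$ is continuous and Gâteaux differentiable. It is also a supremum of convex functions, because $\|y\|^2-\sum_kp_k\|v_k\|^2$ is a nonnegative quadratic form for each $p\in\Delta$. Hence the proximity operator $\Psi=(I+\nabla f)^{-1}$ is a firmly nonexpansive bijection. Being injective and firmly nonexpansive, it is strictly monotone. The first component of $\Psi^{-1}(y)$ is $3\xi+p(\eta(y))$.

Suppose that (c) holds. Then $g=\Psi^{-1}$ off $E$. The set
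$$\Omega=\{y:\xi=0,\ \|v_k\|=b_k\ \forall k\}$$
is norm-closed and has no isolated points. Apply Baire's theorem to the cover for $\varepsilon=1$, together with the singletons of $E$. Some member $W$ of the cover contains a relative norm neighborhood in $\Omega$ of a point $\bar y=(0,\bar v_1,\bar v_2,\dots)\in\Omega$.

For $t\in[0,\frac12]$, replace $\bar v_k$ by $t\bar v_k+\sqrt{1-t^2}\,b_ku_n$, where $\{u_n\}$ is orthonormal and orthogonal to $\bar v_k$. The resulting points lie in $\Omega$ within distance $2b_k$ of $\bar y$. They therefore lie in $W$ when $k$ is large. So does their weak limit $y^{k,t}$, which is $\bar y$ with $\bar v_k$ replaced by $t\bar v_k$.

Let $e_k$ be the $k$th unit vector of $\ell^2$. We have $\eta(y^{k,t})=(1-t^2)b_k^2e_k$, and $1-t^2>\frac12$ gives $p(\eta(y^{k,t}))=e_k$. For each large $k$, choose $t$ with $y^{k,t}\notin E$. Then $g(W\setminus E)$ contains points with first component $e_k$ for all large $k$. Its diameter is at least $\sqrt2$, a contradiction. $\square$

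The algorithm of [18] uses $\Psi$ only through values of $\Psi$ and $\Psi^{-1}$. Our last result shows that no deterministic algorithm of this kind achieves Corollary 3.5.

**Proposition 3.10.** *Let $X=C=H=\ell^2$ and $B=0$. Consider a deterministic rule that is not given $\Psi$ in advance. At step $n\ge1$ it chooses $x_n$ and $q_n$ from the previous answers, and then receives $Tq_n$, $\Psi(q_n)$ and the set $\Psi^{-1}(q_n)$. There are a weakly continuous, firmly nonexpansive surjection $\Psi$ and an affine nonexpansive $T$ with $S\ne\emptyset$ such that $\{x_n\}$ does not converge weakly to a point of $S$.*

*Proof.* For a compact self-adjoint operator $G$ with $\|G\|\le1$, let $\Psi_G$ be the proximity operator of the convex function $\max_\pm\frac12\langle(I\pm G)y,y\rangle$. It is firmly nonexpansive, and
$$\Psi_G^{-1}(y)=\{2y+\tau Gy:\ |\tau|\le1,\ \tau\langle Gy,y\rangle=|\langle Gy,y\rangle|\}.\tag{3.6}$$
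Thus $\Psi_G$ is onto. By compactness of $G$, its graph is weakly sequentially closed. Since $\Psi_G$ is bounded on bounded sets, it is weakly continuous.

Call a sequence $(c_i,d_i)_{i\ge1}$ *admissible* if $c_1=d_1=1$, the $c_i$ are positive, nonincreasing and square summable, $|d_i|\le1$, and $d_i\to0$. Given also an orthonormal sequence $\{e_i\}$, define
$$Gy=\sum_id_i\langle y,e_i\rangle e_i,\qquad Ty=e_1+\sum_i\frac{c_{i+1}}{c_i}\langle y,e_i\rangle e_{i+1},\qquad\Psi=\Psi_G.$$
The map $T$ is nonexpansive, with unique fixed point $\sum_ic_ie_i$, so $S\ne\emptyset$. If $\Lambda=\sum_id_ic_i^2\ne0$, then (3.6) gives $S=\{x^*\}$ with
$$\langle x^*,e_1\rangle=2+\operatorname{sign}\Lambda.\tag{3.7}$$

Fix $e_1$. Once $q_n$ is chosen, select $e_{n+1}$ orthogonal to $e_1,\dots,e_n,q_1,\dots,q_n$ by a fixed procedure. Then $Tq_n$ and $\Psi_G^{-1}(q_n)$ involve only indices at most $n+1$. The same holds for $y=\Psi_G(q_n)$. Indeed, (3.6) forces $y\perp e_i$ for $i>n$, so $y=\Psi_{G_n}(q_n)$, where $G_n$ consists of the first $n$ terms of $G$. Thus every admissible sequence recursively determines an instance, and $x_n$ depends only on its first $n$ terms.

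Suppose that the rule converges weakly to a solution on all these instances. We construct initial segments of lengths $m_k$ with $\sum_{i\le m_k}d_ic_i^2=(-\frac14)^k$, starting with $m_0=1$.

Given the $k$th segment, continue it admissibly with $d_i=0$ for $i>m_k$ and $\sum_{i>m_k}c_i^2\le2^{-k}$. By (3.7), there is $n_k>m_k$ such that
$$|\langle x_{n_k},e_1\rangle-2-(-1)^k|<\tfrac12.\tag{3.8}$$
Keep the first $n_k$ terms and append $N$ copies of $(c,(-1)^{k+1}2^{-k})$, where $Nc^2=\frac54\,2^{-k}$ and $N$ is so large that $c\le c_{n_k}$. The new segment has sum $(-\frac14)^{k+1}$, as required.

The union of these segments is admissible. On its instance (3.8) holds for every $k$, so $\{\langle x_n,e_1\rangle\}$ diverges. This is a contradiction. $\square$
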